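# What the NP-LEAP Borrows: Posterior Limits, Efficiency and Type I Error under Latent Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric latent exchangeability prior (NP-LEAP) treats historical controls as a mixture of the current control population and an unknown second population. Its posterior is known to be consistent, but its precision and error rates have been open. We find the limit law of the posterior for right-censored outcomes under a histogram kernel. The answer is governed by the *contact set*, on which the ratio of the historical density to the current density is smallest. The posterior finds this set, pools the two studies within it, and pools nowhere else. With a suitable base measure it attains the efficiency bound of an oracle who knows the set. When the set has length zero, as under any proportional hazards drift, there is no first-order gain. With a fixed base measure, the limit can be non-Gaussian and the type I error can exceed its nominal level at a fixed, correctly specified truth. We give the limiting type I error exactly, including under local drift.

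*Keywords:* Bernstein–von Mises theorem; Dirichlet process; Dynamic borrowing; Historical controls; Right censoring

## 1 Introduction

Latent exchangeability priors aim to gain precision from a historical study in which only some patients resemble the current controls. In the NP-LEAP of Alt et al. (2026), current outcomes have density $f$ and historical outcomes have density $h=\gamma f+(1-\gamma)g$. Both $f$ and $g$ are Dirichlet process mixtures. Alt et al. prove consistency for $f$, and leave open the asymptotic distribution of posterior summaries and the type I error.

Consistency holds equally if the historical data are discarded, so the value of borrowing must be judged at the scale $n^{-1/2}$. There are three obstacles at that scale. The pair $(\gamma,g)$ is not identified. The information about $f$ in the historical data enters through infinitely many inequalities, $h\ge\gamma f$. Censoring ties these inequalities together. This paper deals with all three.

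### 1.1 Related Work

For the parametric LEAP, Alt et al. (2024) use Rousseau and Mengersen (2011) to argue that fully exchangeable data are pooled. They conjecture that partial exchangeability gives efficiency gains with low type I error. Oliveira et al. (2026) prove a parametric Bernstein–von Mises theorem for the normalized power prior, which discards the historical data under any fixed conflict. Li and Luedtke (2023) and Xu et al. (2026) derive efficiency bounds when the shared features are specified in advance. Gao et al. (2025) select comparable external controls through their covariates. Here the shared feature is an unknown region of the outcome space.

We use several known ideas:

- The largest feasible mixing proportion is the standard target in mixture proportion estimation (Blanchard et al., 2010).
- Without censoring, our oracle faces a biased sampling problem of the type in Gill et al. (1988).
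- The change-of-variables method for posterior Laplace transforms follows Castillo and Rousseau (2015); see Castillo and van der Pas (2021) for one-sample survival models.
- We use the multinomial–Poisson transformation (Baker, 1994) and the sparsity induced by small Dirichlet parameters (Bhattacharya et al., 2015).
- Tilted truncated normal limits were obtained for finite-dimensional boundary problems by Bochkina and Green (2014).

Kopp-Schneider et al. (2020) show that power gains from borrowing typically conflict with strict type I error control. Theorem 3(c) is a sharp instance of that conflict.

### 1.2 Contributions

First, we obtain the posterior limit under full and partial exchangeability (Theorem 1). To our knowledge, this is the first such limit for a nonparametric dynamic borrowing prior. Second, we determine how much precision latent exchangeability can provide to any method, and give a single NP-LEAP that attains this amount adaptively (Theorem 2). Third, we compute the limiting type I error (Theorem 3). This reveals a source of inflation that comes from the prior mass beyond the end of follow-up.

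Section 2 describes the data. Section 3 states the results, Section 4 works out examples, and Section 5 discusses scope. Full proofs are in the Supplementary Material.

## 2 Data and Scientific Questions

Scale time so that follow-up ends at $1$, and write $\infty$ for any longer survival time. Outcomes lie in $\mathcal T=[0,1]\cup\{\infty\}$. Densities and integrals are taken with respect to $\lambda$, which is Lebesgue measure plus a unit mass at $\infty$.

Study $r=1$ has $n_1=n$ current controls with density $p_1=f_0$ and law $F_0$. Study $r=2$ has $n_2=\lceil\beta n\rceil$ historical controls with density $p_2=h_0$, where $\beta>0$. All patients are independent.

Each patient has an independent dropout time in $\mathcal T$, which is at least $t$ with probability $G_r(t)$. We observe the outcome $T$ if it does not exceed the dropout time. Otherwise the patient is censored at the dropout time. The functions $G_1$ and $G_2$ may differ.

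The estimand is $\psi(f)=\int af$, where $a$ has bounded variation and is not a.e. constant. This covers milestone survival and restricted mean survival. Put $\psi_0=\psi(f_0)$. We ask three questions.

1. What is the large-sample posterior of $\psi(f)$?
2. How much precision is gained, and could another method gain more?
3. What is the type I error of the usual posterior probability test?

## 3 Methodology

### 3.1 The NP-LEAP with a histogram kernel

Split $[0,1]$ into equal cells $I_1,\dots,I_K$, and let $I_\infty=\{\infty\}$. The kernel attached to a point of $\mathcal T$ is the uniform density on its cell. Mix this kernel over independent draws from $\mathrm{DP}(\alpha,P_0)$ and $\mathrm{DP}(\eta,Q_0)$ to obtain $f$ and $g$. Their cell probabilities are Dirichlet with parameters $\alpha_k=\alpha P_0(I_k)$ and $\eta_k=\eta Q_0(I_k)$. Independently,
$$\gamma\sim(1-\pi_1)\,\mathrm{Beta}(c_1,c_0)+\pi_1\delta_1,\qquad 0\le\pi_1<1 .$$
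The hyperparameters are fixed, and $P_0,Q_0$ have densities bounded away from zero and infinity. We use the usual censored-data likelihood and write $\Pi$ for the posterior.

### 3.2 The contact set

Define
$$\kappa=\min_{\mathcal T}\frac{h_0}{f_0},\qquad \Delta=\log\frac{h_0}{\kappa f_0},\qquad A=\{\Delta=0\},\qquad A'=A\cap[0,1].$$
A representation $h_0=\gamma_0f_0+(1-\gamma_0)g_0$ exists exactly when $\gamma_0\le\kappa$. At $\gamma_0=\kappa$, the *contact set* $A$ is where no nonexchangeable patient falls.

**Assumption 1.** The densities $f_0,h_0$ are positive on $\mathcal T$. The functions $f_0,h_0,G_1,G_2$ are Lipschitz on $[0,1]$, and $G_r(1)=G_r(\infty)>0$.

**Assumption 2.** The set $A'$ is a finite, possibly empty, union of points and intervals. There are $m\in[1,3)$ and $c,C>0$ such that:

1. If $A'\neq\emptyset$, then $\Delta(t)\ge c\operatorname{dist}(t,A')^m$ on $[0,1]$.
2. If $F_0(A)=0$, then also $\Delta(t)\le C\operatorname{dist}(t,A')^m$ on $[0,1]$.
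3. $K\asymp n^\zeta$ with $1/4<\zeta<1/(m+1)$.

Any $\zeta\in(1/4,1/3)$ covers both linear and quadratic contact.

### 3.3 Information geometry

For a pair $b=(b_1,b_2)\in L^2(\lambda)^2$, let $\bar b_r(t)=E_{p_r}\{b_r(T)\mid T>t\}$. For an observation $O$ from study $r$, let $B_rb(O)$ equal $b_r(T)$ if $T$ is seen, and $\bar b_r(t)$ if it is censored at $t$. Put $\beta_1=1$, $\beta_2=\beta$, and
$$\langle b,b'\rangle=\sum_r\beta_rE\{B_rb\,B_rb'\},\qquad W_n(b)=\frac1{\sqrt n}\sum_{r}\sum_{i=1}^{n_r}\Big\{B_rb(O_{ri})-\int b_rp_r\Big\}.$$
The associated norm $\|\cdot\|$ is equivalent to the $L^2$ norm. For $D\subset\mathcal T$ let
$$\mathcal H_D=\{b:\ b_2-b_1\text{ is a.e. constant on }D\}.$$
These are the perturbations of $(\log f_0,\log h_0)$ that change $h_0/f_0$ by a constant factor on $D$. Let $b^D\in\mathcal H_D$ be the Riesz representer on $\mathcal H_D$ of
$$\dot\psi(b)=\int(a-\psi_0)b_1f_0,\qquad\text{and put}\qquad V_D=\|b^D\|^2 .$$
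Then $V_\emptyset$ is the Kaplan–Meier variance for the current controls, $V_{\mathcal T}$ is its fully pooled counterpart, and $0<V_{\mathcal T}\le V_A\le V_\emptyset$.

Call it the *boundary case* when $A'$ has positive length and $\infty\in A$. In this case define, on $\mathcal H_{A'}$,
$$J(b)=(b_2-b_1)(\infty)-(b_2-b_1)|_{A'} .$$
The kernel of $J$ is $\mathcal H_A$. Let $e\in\mathcal H_{A'}$ be orthogonal to $\mathcal H_A$ with $J(e)=1$, and set
$$\vartheta=\frac{\dot\psi(e)}{\|e\|},\qquad Z_n=\frac{W_n(e)}{\|e\|},\qquad
q=\begin{cases}\eta Q_0\{\infty\},&\kappa<1,\\ (c_0-\eta Q_0[0,1])_+,&\kappa=1,\ \pi_1=0,\\ 0,&\kappa=1,\ \pi_1>0.\end{cases}$$
Outside the boundary case, $\mathcal H_{A'}=\mathcal H_A$ and we set $q=\vartheta=0$.

Both $b^A$ and $e$ are orthogonal to $(1,0)$ and $(0,1)$, so their components have mean zero. Hence $W_n(b^A)$ and $Z_n$ converge jointly to independent $N(0,V_A)$ and $N(0,1)$ variables.

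### 3.4 The posterior limit

**Theorem 1.** *Under Assumptions 1 and 2, the posterior of $\gamma$ concentrates at $\kappa$. The Kolmogorov distance between the posterior law of $\sqrt n\{\psi(f)-\psi_0\}$ and the conditional law, given the data, of*
$$W_n(b^A)+V_A^{1/2}N+\vartheta Y$$
*tends to zero in probability. Here $N$ is standard normal and independent of $Y$. If $q=0$ then $Y=0$. If $q>0$ then $Y$ has density proportional to*
$$y^{q-1}\exp\{-(y-Z_n)^2/2\},\qquad y>0 .$$

*Proof sketch.* We write the posterior as a Poisson model, in which the cells are independent given one scalar, times a censoring factor that is at most one (Section A). Because $\eta_k\asymp1/K$, the prior for $g$ acts as a spike and slab in each cell. This drives $\gamma$ to $\kappa$ and leaves nonexchangeable mass $o(n^{-1/2})$ on the cells inside $A'$ (Section B). A translation argument bounds the censoring factor (Sections C and D), and a second use of it identifies the limit (Section E). The cell $I_\infty$ has a fixed Dirichlet parameter, so it has no spike. It produces $Y$. ∎

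The cases are as follows.

| Contact set | Posterior limit |
|---|---|
| $A'$ has length zero | Kaplan–Meier limit for the current controls alone |
| $A'$ has positive length, $\infty\notin A$ | Gaussian with variance $V_A$ |
| Boundary case, $q=0$ | Pooled Kaplan–Meier limit |
| Boundary case, $q>0$ | Gaussian plus the one-signed term $\vartheta Y$ |

**Remark.** Alt et al. (2026) report incomplete pooling of exchangeable data unless the prior has an atom at $\gamma=1$. Theorem 1 exhibits this effect when $c_0>\eta Q_0[0,1]$. The atom removes the term $\vartheta Y$ under full exchangeability, but not under partial exchangeability.

### 3.5 Efficiency

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) There is a path $(f_z,h_z)$ through $(f_0,h_0)$, along which the contact set remains $A$, such that every sequence of estimators satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|z|\le M/\sqrt n}nE_z\{\hat\psi_n-\psi(f_z)\}^2\ge V_A .$$

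*(b) Let $Q_0$ instead give mass $1/(K+1)$ to every cell, including $I_\infty$, and let $c_0\le\eta$. Then the conclusion of Theorem 1 holds with $Y=0$ in every case. In particular, the posterior median satisfies $\sqrt n(\hat\psi_n-\psi_0)\rightsquigarrow N(0,V_A)$, and equal-tailed credible intervals have asymptotically nominal coverage.*

Part (a) applies to every method, including the NP-LEAP with any kernel and an oracle who knows $A$. The prior in (b) uses neither $A$ nor $\kappa$.

### 3.6 Type I error

Add an independent treatment arm, with an independent prior, whose parameter $\psi_T$ has true value $\psi_0$. Suppose the posterior of $\sqrt n(\psi_T-\psi_0)$ is asymptotically $N(W_n^T,V_T)$, where $W_n^T\rightsquigarrow N(0,V_T)$. Declare efficacy when $\Pi\{\psi_T>\psi(f)\}>1-\alpha_0$.

To allow local drift, let the historical density be proportional to $h_0\exp(d/\sqrt n)$ for a bounded function $d$. Put $V=V_T+V_A$.

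**Theorem 3.** *In the setting of Theorem 1 or Theorem 2(b), the type I error converges to*
$$P\Big[E\big\{\Phi(X-\vartheta Y/\sqrt V)\,\big|\,X,Z\big\}>1-\alpha_0\Big].$$
*Here $X$ and $Z$ are independent normal variables with unit variance and means $-\langle b^A,(0,d)\rangle/\sqrt V$ and $\langle e,(0,d)\rangle/\|e\|$. Given them, $Y$ is as in the relevant theorem with $Z$ in place of $Z_n$; when $Y=0$, the variable $Z$ is not needed. Consequently:*

*(a) If $Y=0$ and $d=0$, the limit is $\alpha_0$.*

*(b) In Theorem 1, if $q>0$, $\vartheta<0$ and $d=0$, the limit is strictly greater than $\alpha_0$. It tends to one as $q\to\infty$.*

*(c) If $Y=0$, the supremum of the limit over $d$ is $\alpha_0$ when $V_A=V_\emptyset$, and is one when $V_A<V_\emptyset$.*

## 4 Examples

**Proposition 1.** *Suppose there is no dropout, so that $G_1=G_2=1$. Put $\kappa_\beta=\beta\kappa/(1+\beta\kappa)$. Then*
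$$V_A=\operatorname{Var}_{F_0}(a)-\kappa_\beta\,F_0(A)\operatorname{Var}_{F_0}(a\mid A).$$
*In the boundary case,*
$$\vartheta=\Big\{\frac{\kappa_\beta F_0(A')f_0(\infty)}{F_0(A)}\Big\}^{1/2}\big\{E_{F_0}(a\mid A')-a(\infty)\big\}.$$

**Proportional hazards drift.** Let the historical hazard be $\varrho\ne1$ times the current hazard. If $\varrho<1$, then $A=\{0\}$ and $\kappa=\varrho$. If $\varrho>1$, then $A=\{\infty\}$. We may take $m=1$ in both cases. At $\varrho=0.9$, the posterior concludes that 90% of historical patients are exchangeable, yet inference on $\psi$ is asymptotically the same as if they had all been discarded. The posterior of $\gamma$ therefore does not measure the information borrowed.

**Excess early deaths.** Let $0<\gamma_0<1$, and let $g_0$ be Lipschitz with $g_0(t)\asymp(t_1-t)_+$ for some $t_1\in(0,1)$. Then $\kappa=\gamma_0$ and $A=[t_1,1]\cup\{\infty\}$. Take the estimand to be survival past time $1$. Suppose there is no dropout, current survival is $0.8$ at $t_1$ and $0.4$ at $1$, and $\beta\gamma_0=2$.

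Then $V_\emptyset=0.24$ and $V_A=0.24-\tfrac23(0.2)\approx0.107$. Under the prior of Theorem 2(b), borrowing multiplies the effective size of the control arm by $2.25$. Under any fixed base measure, $q>0$ and $\vartheta\approx-0.365$. The posterior then assigns too many long-term historical survivors to $g$, understates control survival, and favors the treatment.

## 5 Discussion

To first order, the NP-LEAP pools the conditional law of the outcome within the contact set. Partial exchangeability can yield large gains if the nonexchangeable patients avoid a region of outcomes. If the density ratio has only isolated minimizers, it yields none. For design, the base measure $Q_0$ should put little mass beyond the end of follow-up. That choice removes the inflation in Theorem 3(b), though not the sensitivity to local drift in Theorem 3(c).

The posterior limits are proved for the histogram kernel, fixed concentration parameters, comparable sample sizes and no covariates. They are pointwise in $(f_0,h_0)$ and extend to contiguous alternatives. We do not claim them for the log-normal kernel and concentration hyperpriors used in the data analysis of Alt et al. (2026). The lower bound in Theorem 2(a) does apply to that version.

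---

# Supplementary Material

## A Notation and a Poisson form of the posterior

Throughout, $n$ is large and $c,C$ are positive constants that may change. Sections A–D use only that $\eta_k\asymp1/K$ for $k\le K$ and $c/K\le\eta_\infty\le C$. They therefore also cover the prior of Theorem 2(b). Put
$$\sigma=\sqrt{K/n},\qquad\tau=\sigma\log^2n,\qquad\delta=\frac{n^{-m/(2m+2)}}{\log n},\qquad\delta'=\frac\delta{\log n},\qquad\rho=K^{-1/7}.$$
Assumption 2 gives
$$\tau+K^{-m}\le n^{-c}\delta,\qquad\delta^2\le\delta^{1+1/m}=o(n^{-1/2}),\qquad K^{-2}=o(n^{-1/2}).\tag{1}$$

Let $p_{rk}=\int_{I_k}p_r$, $s_0=\log\kappa$ and $\Delta_k=\log(p_{2k}/p_{1k})-s_0$. Let $\mathcal C$ index the cells contained in $A'$, and let $\mathcal N=\{1,\dots,K\}\setminus\mathcal C$. Each $\Delta_k$ lies between the extremes of $\Delta$ on $I_k$. Hence Assumption 2 gives, for $\delta'\le\epsilon\le1$,
$$\#\{k\in\mathcal N:\Delta_k\le100\epsilon\}\le CK\epsilon^{1/m},\quad
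\sum_{k\in\mathcal N}\min\Big(1,\frac\epsilon{\Delta_k}\Big)\le CK\epsilon^{1/m}\log n,\quad
\sum_{k:\Delta_k\le\epsilon/2}p_{1k}\ge c\epsilon^{1/m}.\tag{2}$$
The second bound follows from the first by dyadic summation.

**Coordinates.** Adjoin to the posterior two independent variables $\theta_1\sim\mathrm{Gamma}(n_1,n_1)$ and $\theta_2\sim\mathrm{Gamma}(n_2+\alpha+\eta,n_2)$, in shape–rate form. Define
$$x_{1k}=\theta_1\int_{I_k}f,\qquad x_{2k}=\theta_2\int_{I_k}h,\qquad s=\log\frac{\gamma\theta_2}{\theta_1},\qquad\xi_k=\log\frac{x_{2k}}{x_{1k}}-s\ge0 .$$
The nonexchangeable mass in cell $k$ is
$$v_k=\theta_2(1-\gamma)\int_{I_k}g=x_{2k}(1-e^{-\xi_k}).$$
Let $u=(u_1,u_2)$ be the step functions with values $u_{rk}=x_{rk}/p_{rk}-1$.

Let $S_r$ be the survival function of $p_r$. Let $\chi_k(t)$ be the fraction of $I_k$ to the right of $t$, and put $S_r^K=\sum_kp_{rk}\chi_k$. For step functions $b$, put $\tilde b_r=\sum_kb_{rk}p_{rk}\chi_k/S^K_r$. Since $p_r$ is Lipschitz,
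$$\|S_r^K-S_r\|_\infty\le CK^{-2},\qquad\|\tilde b_r-\bar b_r\|_\infty\le CK^{-2}\|b\|_\infty.\tag{3}$$

Let $d_{rk}$ count the observed outcomes in $I_k$, and let $t_{ri}$ be the observed censoring times. Define
$$R_{rk}=n_r-\sum_i\frac{\chi_k(t_{ri})}{S_r^K(t_{ri})},\qquad
\Lambda=\sum_{r,i}\big[\tilde u_r(t_{ri})-\log\{1+\tilde u_r(t_{ri})\}\big]\ge0,$$
$$\omega_k(\xi)=\frac{(1-e^{-\xi})^{\eta_k-1}}{\Gamma(\eta_k)},\qquad
\pi_\circ=e^{\alpha s}\prod_kx_{1k}^{\alpha_k}\prod_{r,k}x_{rk}^{d_{rk}}e^{-R_{rk}x_{rk}},\qquad
\pi_*=\pi_\circ\prod_kx_{2k}^{\eta_k}\omega_k(\xi_k).$$

**Lemma 1.** *Up to a common factor, $\Pi$ has density*
$$\gamma^{c_1-\alpha}(1-\gamma)^{c_0-\eta}e^{-\Lambda}\pi_*$$
*on $\{\gamma<1\}$ in the coordinates $(\log x_1,s,\xi)$, and density $C_1\theta_2^\eta e^{-\Lambda}\pi_\circ$ on $\{\gamma=1\}$ in the coordinates $(\log x_1,s)$. Here $C_1=\pi_1B(c_1,c_0)/\{(1-\pi_1)\Gamma(\eta)\}$.*

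*Proof.* The likelihood times $\prod_r\theta_r^{n_r}e^{-n_r\theta_r}$ is proportional to
$$\prod_{r,k}x_{rk}^{d_{rk}}e^{-n_rx_{rk}}\prod_{r,i}\{1+\tilde u_r(t_{ri})\}\ \propto\ e^{-\Lambda}\prod_{r,k}x_{rk}^{d_{rk}}e^{-R_{rk}x_{rk}}.$$
What remains is the prior times $\theta_1^{-1}\theta_2^{\alpha+\eta-1}d\theta_1d\theta_2$. Put $\theta'=\gamma\theta_2=e^s\theta_1$ and $\theta''=(1-\gamma)\theta_2$. Then
$$\gamma^{\alpha-1}(1-\gamma)^{\eta-1}\theta_2^{\alpha+\eta-1}d\gamma\,d\theta_2=\theta'^{\,\alpha-1}\theta''^{\,\eta-1}d\theta'd\theta''.$$
The Dirichlet law of $g$ times $\theta''^{\,\eta-1}d\theta''$ equals
$$\Gamma(\eta)\prod_k\frac{v_k^{\eta_k-1}dv_k}{\Gamma(\eta_k)}=\Gamma(\eta)\prod_kx_{2k}^{\eta_k}\omega_k(\xi_k)\,d\xi_k .$$
The Dirichlet law of $f$ times $\theta_1^{-1}\theta'^{\,\alpha-1}d\theta_1d\theta'$ is proportional to $e^{\alpha s}ds\prod_kx_{1k}^{\alpha_k}\,d\log x_{1k}$. On $\{\gamma=1\}$, use this last identity with $\theta'=\theta_2$. ∎

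**The data event.** Put $\mu_{rk}=Ed_{rk}=n_r\int_{I_k}G_rp_r$. By the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, the following event $\mathcal D$ has probability tending to one:

- $|d_{rk}-\mu_{rk}|\le C\sqrt{\mu_{rk}\log n}$ for all $r,k$;
- $\#\{i:t_{ri}\le t\}$ is within $\sqrt{n\log n}$ of $n_r\int_0^tS_r|dG_r|$ for all $r,t$.

We work on $\mathcal D$. The functions $\chi_k/S_r^K$ have uniformly bounded variation, and $1-\int\chi_k|dG_r|$ is the average of $G_r$ over $I_k$. Thus the second condition, (3) and the Lipschitz assumptions give
$$R_{rk}p_{rk}=\mu_{rk}\{1+O(\sqrt{\log n/n})\}\quad\text{uniformly in }r,k.\tag{4}$$

## B The Poisson posterior finds the contact set

Let $\Pi_*$ be the probability measure with density proportional to $\pi_*$; integrability follows from (6) below. Call a set *negligible* under a measure if its mass is at most $\exp(-c\log^3n)$. For $i=1,\dots,4$ define
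$$\mathcal G_i=\Big\{\|u\|_\infty\le i\delta,\quad|\log(\gamma/\kappa)|\le\frac{2i}{\log n},\quad\sqrt n\sum_{k\in\mathcal C}v_k\le i\rho\Big\}.$$

**Lemma 2.** *With probability tending to one, $\mathcal G_1^c$ is negligible under $\Pi_*$.*

*Proof.* Put $y_k=s+\xi_k$ and $N_k=d_{1k}+d_{2k}+\alpha_k+\eta_k\asymp np_{1k}$. Under $\Pi_*$, the variables $x_{1k}(R_{1k}+R_{2k}e^{y_k})$ are independent $\mathrm{Gamma}(N_k,1)$, and are independent of $(s,\xi)$. The density of $(s,\xi)$ is proportional to $e^{\alpha s}\prod_k\ell_k(s+\xi_k)\omega_k(\xi_k)$, where
$$\ell_k(y)=e^{-\Psi_k(y)}\propto e^{(d_{2k}+\eta_k)y}(R_{1k}+R_{2k}e^y)^{-N_k}.$$
Normalize so that $\Psi_k$ has minimum zero, attained at $\hat y_k$. It is convex with $|\Psi_k'|,\Psi_k''\le N_k$. By (4),
$$\Psi_k(\hat y_k+z)\ge cN_k\min(z^2,|z|),\qquad|\hat y_k-s_0-\Delta_k|\le C\sqrt{\log n/N_k}.\tag{5}$$

Given $s$, the $\xi_k$ are independent. The density of $s$ is proportional to $e^{\alpha s}\prod_kM_k(s)$, where $M_k(s)=\int_0^\infty\ell_k(s+\xi)\omega_k(\xi)d\xi$. Each $\omega_k$ gives mass at least $n^{-C}$ to intervals of length $1/n$, and at most $C$ to unit intervals. By convexity and (5), for every $s$,
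$$n^{-C}\le\frac{M_k(s)}{\ell_k(s\vee\hat y_k)}\le C,\qquad\Pi_*\big(|y_k-s\vee\hat y_k|>\tau\mid s\big)\le e^{-c\log^4n}.\tag{6}$$

Let $s'\in[s_0-1/n,s_0]$. By (5) and (6),
$$\log\{M_k(s)/M_k(s')\}\le C\log n-\Psi_k(s\vee\hat y_k).\tag{7}$$
For $k\le K$ we have $(\log\omega_k)'(\xi)=-(1-\eta_k)/(e^\xi-1)\in[-1/\xi,0]$. Suppose $\epsilon\ge\delta'$, $s\le s_0+\epsilon$ and $\Delta_k\ge4\epsilon$. By (6) we may restrict the integrals $M_k(s)$ and $M_k(s')$ to $|y_k-\hat y_k|\le\tau$, where $\xi_k\ge\Delta_k/2$. This gives
$$\log\{M_k(s)/M_k(s')\}\le4\epsilon/\Delta_k+1/n.\tag{8}$$

*Step 1: upper bound on $s$.* Let $s=s_0+\epsilon$ with $\delta'\le\epsilon\le1$. Use (8) where it applies and (7) elsewhere. Cells with $\Delta_k\le\epsilon/2$ have $\Psi_k(s\vee\hat y_k)\ge cnp_{1k}\epsilon^2$. By (2) and (1),
$$\sum_k\log\frac{M_k(s)}{M_k(s')}\le\Big(\epsilon^{1/m}+\frac{|\mathcal C|}K\Big)(CK\log n-cn\epsilon^2)\le-n^c .$$
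For $\epsilon>1$, (7) gives the bound $CK\log n-cn\epsilon$. Integrating over $s$ and $s'$ shows that $\{s>s_0+\delta'\}$ is negligible.

By (5) and (6), $|y_k-s_0-\Delta_k|\le\delta'+2\tau$ for all $k$ outside a negligible set. Gamma tail bounds and (4) then give $\|u\|_\infty\le C\delta'\le\delta$.

*Step 2: lower bound on $s$.* Put $\epsilon=1/\log n$. Compare $s\le s_0-\epsilon$ with $s''\in[s_0-\epsilon/2,s_0-\epsilon/3]$. For $k\le K$, the derivative $(\log\omega_k)'$ is negative, and is below $-c$ on bounded sets. Restricting the integrals as before gives $M_k(s)\le e^{-c\epsilon}M_k(s'')$. The ratio for $k=\infty$ is at most $n^C$. Thus $\{s\le s_0-\epsilon\}$ has mass at most $n^Ce^{-cK/\log n}$. Since $\gamma=e^s\theta_1/\theta_2$ and $\theta_r=1+O(\delta)$, the condition on $\gamma$ in $\mathcal G_1$ follows.

The proof is complete if $A'$ has length zero. From now on, $|\mathcal C|\asymp K$.

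*Step 3: finer location of $s$.* Write $\operatorname{dev}(d,\mu)=\mu-d+d\log(d/\mu)$. The function $\Psi_k$ is the profile Poisson deviance for the log ratio of the two cell masses. For $k\in\mathcal C$ we have $p_{2k}=e^{s_0}p_{1k}$, so evaluating at the true masses and using (4) gives
$$\Psi_k(s_0)\le\sum_r\operatorname{dev}(d_{rk},\mu_{rk})+o(1).$$
The two deviances are independent. By the Chernoff bound, each exceeds $z$ with probability at most $2e^{-z}$. Put $L=(\log n)^{1/4}$. Markov's inequality shows that, with probability tending to one,
$$\sum_{k\in\mathcal C}e^{3\Psi_k(s_0)/4}\le LK.\tag{9}$$

In particular $\sum_{\mathcal C}\Psi_k(s_0)\le2LK$, so all but $o(K)$ cells in $\mathcal C$ have $|\hat y_k-s_0|\le L\sigma/4$. For such a cell and $|s-s_0|>L\sigma$, splitting the integral at $\xi=\sigma$ gives
$$M_k(s)\le Ce^{-cL^2}+\omega_k(\sigma)\int\ell_k\le Ce^{-cL^2}+C/K\le Ce^{-cL^2}.$$
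The remaining cells have $M_k(s)\le C$. For all $k\le K$ we have $\int_0^{1/n}\omega_k\ge c$, and therefore $M_k\ge c\ell_k$. In particular $M_k(s')\ge c\ell_k(s_0)$. It follows that
$$\prod_{k\in\mathcal C}\frac{M_k(s)}{M_k(s')}\le\exp(CLK-cL^2K).$$
For $s\le s_0+\delta'$, the cells outside $\mathcal C$ contribute at most $e^{o(K)}$, by (2), (7) and (8). Hence $\{|s-s_0|>L\sigma\}$ is negligible.

*Step 4: emptying the contact cells.* Fix $s$ with $|s-s_0|\le L\sigma$, and let $k\in\mathcal C$. Then $\Psi_k(s)\le\Psi_k(s_0)+CL\sqrt{\log n}$. The conditional density of $\xi_k$ is at most $Ce^{\Psi_k(s)}\omega_k$. Using $\min(1,z)\le z^{3/4}$,
$$\Pi_*(1/n<\xi_k\le1\mid s)\le\min\Big(1,\frac{Ce^{\Psi_k(s)}\log n}K\Big)\le n^{o(1)}K^{-3/4}e^{3\Psi_k(s_0)/4}.$$
By (9), these probabilities sum to at most $n^{o(1)}K^{1/4}$. By conditional independence and (6), outside a negligible set at most $K^{1/3}$ cells in $\mathcal C$ have $\xi_k>1/n$, and all have $\xi_k\le2\tau$. Therefore
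$$\sum_{k\in\mathcal C}v_k\le C(n^{-1}+\tau K^{-2/3})\le\rho/\sqrt n .\qquad∎$$

## C Translations of the posterior

Define $\langle b,b'\rangle_*=\sum_r\beta_r\int b_rb_r'G_rp_r$, so that
$$\langle b,b'\rangle=\langle b,b'\rangle_*+\sum_r\beta_r\int_0^1\bar b_r\bar b_r'S_r|dG_r|.\tag{10}$$
Every statement in this section holds for $\Pi$ with $\langle\cdot,\cdot\rangle$, and for $\Pi_*$ with $\langle\cdot,\cdot\rangle_*$. Representers, norms and $e$ are computed in the matching inner product.

Put $w=\sqrt n\,\xi_\infty$. Outside the boundary case, omit all terms involving $e$ and $w$, and read $J=0$. Write $\|\cdot\|_{BV}$ for the supremum norm plus the total variation.

**Lemma 3.** *Let $l(b)=\sum_r\int a_rb_rp_r$ with $\|a_r\|_{BV}\le C$, and let $b^l$ represent $l$ on $\mathcal H_A$. Then $\|b^l\|_{BV}$ and $\|e\|_{BV}$ are bounded. Uniformly in $l$ and on $\mathcal G_4$,*
$$\sqrt n\,l(u)=\sqrt n\langle b^l,u\rangle+l(e)w+o(1),\qquad\sqrt n\langle e,u\rangle=\|e\|^2w+o(1).\tag{11}$$

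*Proof.* Let $b$ represent $l$ on $\mathcal H_D$, where $D$ is $A$ or $A'$. Its $L^2$ norm is bounded. So is the constant value of $b_2-b_1$ on $D$, when $\lambda(D)>0$. By Fubini's theorem, the last term of (10) is
$$\sum_r\beta_r\int b'_r(t)p_r(t)\Big\{\int_0^{t\wedge1}\bar b_r|dG_r|\Big\}d\lambda(t),$$
and the function in braces has bounded Lipschitz norm.

Test the representer equation against $(\varphi,0)$ and $(0,\varphi)$ for $\varphi$ supported off $D$, and against $(\varphi,\varphi)$ for $\varphi$ supported on $D$. On each region, this expresses $b_r$ as a function of bounded variation divided by a positive Lipschitz function. This proves the bound for $b^l$. It also covers $e$, which is a multiple of the representer of $J$ on $\mathcal H_{A'}$.

If $A'$ has length zero, (11) is exact. Otherwise, on $\mathcal G_4$, every cell contained in $A$ satisfies $\xi_k=o(1)$ and
$$u_{2k}-u_{1k}=s-s_0+\xi_k+O(\delta^2).$$
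Also $K^{-1}\sum_{\mathcal C}\xi_k\le C\rho/\sqrt n$, so averaging gives $|s-s_0|\le C\delta$.

Obtain $u^\circ\in\mathcal H_{A'}$ from $u$ by replacing $u_2$ with $u_1+s-s_0$ on $A'$. Only $O(1)$ cells meet $A'$ without being contained in it. Hence
$$\|u-u^\circ\|_{L^1}\le C(\rho/\sqrt n+\delta^2+\delta/K)=o(n^{-1/2}),\qquad\sqrt nJ(u^\circ)=w+o(1).$$
Now use $u^\circ-J(u^\circ)e\in\mathcal H_A$ and $|\langle b,b'\rangle|\le C\|b\|_\infty\|b'\|_{L^1}$. ∎

Take $b\in\mathcal H_{A'}$ with $\|b\|_{BV}\le C$. Let $b_0$ be the value of $b_2-b_1$ on $A'$ if $A'$ has positive length, and its value at $\infty$ otherwise. Let $b^n$ consist of the cell averages of $b$, except that $b^n_{2k}=b^n_{1k}+b_0$ whenever $k\le K$ and $\Delta_k<100\delta$. By (1) and (2),
$$\|b^n-b\|_{L^1}\le C\delta^{1/m}.$$

Let $T_b$ add $b^n_{rk}/\sqrt n$ to each $\log x_{rk}$, and add $b_0/\sqrt n$ to $s$. This is a translation in the coordinates of Lemma 1. In the boundary case it sends $w$ to $w+J(b)$. When $J(b)\ne0$, we apply it only where $w>0$ and $w+J(b)>0$. The set $\{\gamma=1\}$ meets $\mathcal G_4$ only if $\kappa=1$, and then it is preserved when $J(b)=0$.

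In the boundary case, define $\varpi(w)=w^{\eta_\infty-1}$, with one exception. For $\Pi$ when $\kappa=1$, define
$$\varpi(w)=w^{\eta_\infty-1}(w+\iota)^{c_0-\eta},\qquad\iota=\sqrt n\sum_{k\in\mathcal C}v_k/p_{2\infty}.$$
Note that $\iota\le C\rho$ on $\mathcal G_4$.

**Lemma 4.** *For $i\le3$, $T_b$ maps $\mathcal G_i$ into $\mathcal G_{i+1}$. Uniformly in $b$ and on $\mathcal G_3$, it multiplies the density by*
$$\exp\Big\{W_n(b^n)-\sqrt n\langle b,u\rangle-\tfrac12\|b\|^2+o(1)\Big\}\ \frac{\varpi\{w+J(b)\}}{\varpi(w)},$$
*where the last ratio is read as one if $J(b)=0$.*

*Proof.* On $\mathcal G_4$ we have $|y_k-s_0-\Delta_k|\le9\delta$. By (2), $s\le\min_ky_k\le s_0+10\delta$. So any cell with $\Delta_k\ge100\delta$ has $\xi_k\ge\Delta_k/2$ before and after the translation. Every other $\xi_k$ is unchanged, apart from $\xi_\infty$ when $J(b)\neq0$. Thus the image is in the parameter space. The quantities $u$, $\log\gamma$ and $\log v_k$ for $k\in\mathcal C$ change by $O(n^{-1/2})$, which proves the first claim.

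Differentiate along $T_{zb}$ for $0\le z\le1$. The point $u$ moves to $u(z)=u+zb^n/\sqrt n+O(\delta/\sqrt n)$. By the definition of $R_{rk}$, (3) and (4), the Poisson log likelihood has derivative
$$\frac1{\sqrt n}\sum_{r,k}b^n_{rk}\big[d_{rk}-R_{rk}p_{rk}\{1+u_{rk}(z)\}\big]=W_n(b^n)-\sqrt n\langle b^n,u(z)\rangle_*+o(1).$$
The derivative of $\Lambda$ is
$$\frac1{\sqrt n}\sum_{r,i}\big\{\overline{u(z)}_r\,\overline{b^n}_r\big\}(t_{ri})+O\{\sqrt n(\delta^2+K^{-2})\}.$$
The function being summed has $BV$ norm $O(\delta)$. On $\mathcal D$, this derivative is therefore $\sqrt n$ times the last term of (10) at $(b^n,u(z))$, up to $o(1)$. Replacing $b^n$ by $b$ in the inner products costs $O(\sqrt n\,\delta^{1+1/m})=o(1)$. Integrating over $z$ gives the exponential factor.

It remains to treat the prior. The powers of $x_{rk}$, $e^s$, $\theta_2$ and $\gamma$ change by factors $1+O(n^{-1/2})$ in total. By (2) and (1), the sum of $\log\omega_k$ over cells with $\Delta_k\ge100\delta$ changes by at most
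$$\frac C{\sqrt n}\sum\frac1{\Delta_k}\le\frac{CK\delta^{1/m-1}\log n}{\sqrt n}=C\Big(\frac\sigma\delta\Big)^2\sqrt n\,\delta^{1+1/m}\log n=o(1).$$

If $J(b)=0$, every $v_k$ changes by a factor $1+O\{1/(\sqrt n\delta)\}$, and so does $1-\gamma=\sum_kv_k/\theta_2$. If $J(b)\neq0$, then $\omega_\infty(\xi_\infty)\propto w^{\eta_\infty-1}\{1+o(1)\}$. Moreover, $1-\gamma=1-\kappa+o(1)$ when $\kappa<1$, while $\sqrt n(1-\gamma)=p_{2\infty}(w+\iota)\{1+o(1)\}$ when $\kappa=1$. This gives the ratio of $\varpi$. ∎

Apply Lemma 4 with $b=\pm b^l$. Apply it also with $b=-e$ on $\{w\ge2\}$, where the ratio of $\varpi$ is bounded below. The image of any set has mass at most one. Using (11), we obtain
$$\int_{\mathcal G_3}e^{\sqrt n|\langle b^l,u\rangle|}\le Ce^{|W_n((b^l)^n)|},\qquad\int_{\mathcal G_3}e^{\|e\|^2w}\le Ce^{|W_n(e^n)|},\tag{12}$$
where the integrals are against $\Pi$ or $\Pi_*$, as appropriate.

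## D Restoring censoring and the prior on γ

**Lemma 5.** *With probability tending to one, $\mathcal G_2^c$ and $\{\sqrt n\|\tilde u\|_\infty>2\log^3n\}$ are negligible under $\Pi$.*

*Proof.* Apply (11) and (12) under $\Pi_*$ to the functionals $\int_{(k/K,\infty]}u_rp_r$, for $r=1,2$ and $k=0,\dots,K$. By Hoeffding's inequality, all the resulting $|W_n|$ are at most $\log n$ with probability tending to one. The function $\tilde u_rS_r^K$ interpolates these functionals linearly. A union bound gives
$$\Pi_*\big(\mathcal G_3,\ \sqrt n\|\tilde u\|_\infty>z\big)\le n^Ce^{-cz}.$$
Taking $z$ to be a large multiple of $\log n$ gives $\Pi_*(\Lambda\le C\log^2n)\ge1/2$.

Let $\Pi_0\propto e^{-\Lambda}\Pi_*$. By Lemma 1, this is the posterior under $\gamma\sim\mathrm{Beta}(\alpha,\eta)$. Since $\Lambda\ge0$, we have $\Pi_0\le2e^{C\log^2n}\,\Pi_*$. Therefore $\mathcal G_1^c$ and $\{\sqrt n\|\tilde u\|_\infty>\log^3n\}$ are negligible under $\Pi_0$.

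To change the prior, keep $f,g,\theta_1,\theta_2$ fixed and move $\gamma$ by a uniform amount in $[n^{-2},2n^{-2}]$. Move it down if $\gamma\ge1/2$ and up otherwise. The new $h$ is at least $1-4n^{-2}$ times the old one, so the likelihood loses at most a constant factor. Under either prior, the moved $\gamma$ lies in $[n^{-2},1-n^{-2}]$ and has density at most $n^2$. Its law is thus at most $n^C$ times the other prior.

This shows that the two marginal likelihoods agree up to a factor $n^C$. Also, if the moved point is in $\mathcal G_1$, the original point is in $\mathcal G_2$. Hence $\Pi(\mathcal G_2^c)\le n^C\Pi_0(\mathcal G_1^c)$. The same argument handles $\tilde u$. ∎

## E Proofs of the main results

### E.1 Proof of Theorem 1

Lemma 5 gives the concentration of $\gamma$. Since $b^n\to b$ in $L^2$, we have $W_n(b^n)-W_n(b)\to0$ in probability for $b=b^A$ and $b=e$. By tightness, it suffices to argue along data sequences on which the preceding bounds hold, these differences vanish, and $W_n(b^A)$ and $Z_n$ converge. Write $Z=\lim Z_n$.

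Since $a$ has bounded variation and $f_0$ is Lipschitz, $\psi(f)-\psi_0=\dot\psi(u)+O(\delta^2+K^{-2})$ on $\mathcal G_4$. Put $U=\sqrt n\langle b^A,u\rangle-W_n(b^A)$. By (11),
$$\sqrt n\{\psi(f)-\psi_0\}=W_n(b^A)+U+\vartheta\|e\|w+o(1).\tag{13}$$

*The Gaussian part.* For fixed real $z$, the translation $T_{zb^A}$ leaves $w$ unchanged, and its image of $\mathcal G_3$ contains $\mathcal G_2$. By Lemmas 4 and 5, for bounded continuous $\varphi\ge0$,
$$\int_{\mathcal G_3}\varphi(w)e^{-zU}d\Pi=e^{z^2V_A/2}\int\varphi(w)\,d\Pi+o(1).$$
So $U$ is asymptotically $N(0,V_A)$. This finishes the proof outside the boundary case. In the boundary case, $w$ is tight by (12), and the display shows that $U$ is asymptotically independent of $w$.

*The law of $w$.* Let $\mu$ be a subsequential weak limit of the law of $w$ on $[0,\infty)$. Put $q^*=\eta_\infty$ if $\kappa<1$, and $q^*=c_0-\eta Q_0[0,1]$ if $\kappa=1$. Define
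$$\Upsilon(w)=w^{q^*-1}\exp\{-(\|e\|w-Z)^2/2\}.$$
Apply Lemma 4 and (11) with $b=ze$, $z>0$. For continuous $\varphi$ with compact support in $(0,\infty)$, we obtain
$$\int\varphi(w-z)\,d\mu=\int\varphi(w)\frac{\Upsilon(w+z)}{\Upsilon(w)}\,d\mu .$$
Thus $\mu/\Upsilon$ is translation invariant on $(0,\infty)$. So on that interval $\mu(dw)=C_\mu\Upsilon(w)\,dw$ for some $C_\mu\ge0$. There are three cases.

*Case 1: $q^*\le0$.* The function $\Upsilon$ is not integrable at zero. Hence $C_\mu=0$ and $\mu$ is the point mass at zero.

*Case 2: $q^*>0$, and either $\kappa<1$ or $\pi_1=0$.* We show that $\mu\{0\}=0$. Here $\mathcal G_3\cap\{w=0\}$ has no posterior mass. Put $q'=\min(q^*,\eta_\infty)$. Then $\varpi(w)\le Cw^{q'-1}$ on $(0,1]$, and $\varpi\ge c$ on $[1,3]$. For $0<\epsilon\le1$ and $z\in[1,2]$, Lemma 4 gives
$$\Pi(z+\epsilon/2<w\le z+\epsilon)\ge c\,\epsilon^{1-q'}\,\Pi(\mathcal G_3,\ \epsilon/2<w\le\epsilon).$$
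The integral of the left side over $z$ is at most $\epsilon/2$. Summing over dyadic scales gives $\Pi(\mathcal G_3,\ w\le\epsilon)\le C\epsilon^{q'}$. Hence $\mu$ has density proportional to $\Upsilon$.

*Case 3: $q^*>0$, $\kappa=1$ and $\pi_1>0$.* We show that $\Pi(1\le w\le2)\to0$ in probability, which forces $C_\mu=0$. Let
$$\mathcal E=\mathcal G_3\cap\{\rho\le w\le2\rho,\ \sqrt n\|\tilde u\|_\infty\le3\log^3n\}.$$
Take a point with $1\le w\le2$ outside the negligible sets of Lemma 5. The map $T_{-ze}$ sends it into $\mathcal E$ for a set of $z\in[0,2]$ of length $\rho$, with density ratio at least $c\rho^{q^*-1}$. Integrating over $z$ gives
$$\Pi(1\le w\le2)\le C\rho^{-q^*}\Pi(\mathcal E)+o(1).\tag{14}$$

On $\mathcal E$ we have $1-\gamma\asymp\rho/\sqrt n$. Since $\theta_r=1+\tilde u_r(0)$, we also have $|s|\le C\log^3n/\sqrt n$. The vector $\xi$ lies in the deterministic set $\Xi=\{\xi\ge0:\sum_kp_{1k}\xi_k\le C\rho/\sqrt n\}$.

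Pair each point of $\mathcal E$ with the point of $\{\gamma=1\}$ that has the same $s$ and
$$x'_{1k}=x_{1k}\,\frac{R_{1k}+R_{2k}e^{s+\xi_k}}{R_{1k}+R_{2k}e^s}.$$
For fixed $(s,\xi)$ this is a translation of $\log x_1$. It preserves $\sum_rR_{rk}x_{rk}$ and changes $\Lambda$ by $O(\rho\log^3n)$. By Lemma 1, the ratio of the two densities is at most
$$C(\rho/\sqrt n)^{c_0-\eta}K^{-\eta Q_0[0,1]}\,\mathcal L(\xi)\prod_k\omega_k(\xi_k),\qquad\mathcal L(\xi)=\prod_{r,k}(1+\nu_{rk})^{d_{rk}},$$
where
$$1+\nu_{1k}=\frac{R_{1k}+R_{2k}}{R_{1k}+R_{2k}e^{\xi_k}},\qquad1+\nu_{2k}=e^{\xi_k}(1+\nu_{1k}).$$
In $\mathcal L$ we have replaced $s$ by $0$, which changes its logarithm by $O(\rho\log^3n)$.

Condition on the censored observations, assuming that they satisfy the second condition of $\mathcal D$. Then the $R_{rk}$ are fixed. The two count vectors are independent multinomials with means $R_{rk}p_{1k}\{1+O(\sqrt{\log n/n})\}$. Since $\sum_rR_{rk}\nu_{rk}=0$, the multinomial generating function gives, for $\xi\in\Xi$,
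$$E\,\mathcal L(\xi)\le\exp\Big(\sum_{r,k}\nu_{rk}\,Ed_{rk}\Big)\le\exp(C\rho\sqrt{\log n})\le2,$$
where the expectations are conditional. Also $\int_0^z\omega_k\le(Cz)^{\eta_k}$ for $z\le1$, so
$$\int_\Xi\prod_k\omega_k\le C(\rho/\sqrt n)^\eta K^{\eta Q_0[0,1]}.$$
The set $\{\gamma=1\}$ has posterior mass at most one. Fubini's theorem and Markov's inequality therefore give $\Pi(\mathcal E)=O_P\{(\rho/\sqrt n)^{c_0}\}$. Since $q^*\le c_0$, the right side of (14) tends to zero in probability.

In all three cases, $\|e\|w$ has the limit law stated for $Y$. Now (13) gives weak convergence. The limit is continuous because $V_A>0$, so convergence holds in Kolmogorov distance. ∎

### E.2 Proof of Theorem 2

(a) Put $b=b^A$, with $b_0$ as in Section C. Let $b_2^{(z)}$ equal $b_1+b_0$ on $\{\Delta\le|z|^{1/2}\}$ and $b_2$ elsewhere. Define
$$f_z\propto f_0e^{zb_1},\qquad h_z\propto h_0e^{zb_2^{(z)}}.$$
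Up to a constant, $\log(h_z/f_z)=\Delta+z(b_2^{(z)}-b_1-b_0)$. For small $z$ this is minimized exactly on $A$.

As $z\to0$, $b_2^{(z)}\to b_2$ boundedly and almost everywhere. So the observed-data experiment is locally asymptotically normal, with central sequence $W_n(b^A)$ and information $V_A$. The derivative of $\psi(f_z)$ at zero is $\dot\psi(b^A)=V_A$. In a locally asymptotically normal family, the local asymptotic minimax quadratic risk is at least the squared derivative divided by the information (Hájek, 1972). Here that bound is $V_A$.

(b) Sections A–D apply, as does Section E.1 through Case 1, with $q^*$ replaced by its limit. That limit is $0$ if $\kappa<1$ and $c_0-\eta\le0$ if $\kappa=1$. So Case 1 always applies, and $Y=0$. The statements about quantiles follow from convergence in Kolmogorov distance. ∎

### E.3 Proof of Theorem 3

The drifted data laws are contiguous to the original laws, so the posterior approximations remain valid. Put $X_n=\{W_n^T-W_n(b^A)\}/\sqrt V$. The posterior probability of efficacy is
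$$E\{\Phi(X_n-\vartheta Y/\sqrt V)\mid X_n,Z_n\}+o_P(1).$$
By Le Cam's third lemma, $(X_n,Z_n)\rightsquigarrow(X,Z)$. The conditional expectation is continuous in both arguments and strictly increasing in the first. Its limit law therefore has no atoms, and the formula follows.

Part (a) is immediate. In (b), $-\vartheta Y>0$, so for each $Z$ the rejection threshold for $X$ is strictly below $\Phi^{-1}(1-\alpha_0)$. The threshold tends to $-\infty$ as $q\to\infty$, because $Y\to\infty$ in probability.

For (c), $b^A$ is the projection of $b^\emptyset$ onto $\mathcal H_A$, and $b_2^\emptyset=0$. If $V_A=V_\emptyset$, then $b_2^A=0$ and $X$ has mean zero for all $d$. Conversely, if $b_2^A=0$, testing against pairs $(\varphi,\varphi)\in\mathcal H_A$ shows that $b^A=b^\emptyset$. Thus $V_A<V_\emptyset$ implies $b_2^A\ne0$. Taking $d=-Mb_2^A$ with $M\to\infty$ sends the mean of $X$ to $+\infty$. ∎

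### E.4 Proof of Proposition 1

The claim is immediate if $F_0(A)=0$. For $D\subset A$ with $F_0(D)>0$, put $a_D=\{a-E_{F_0}(a\mid D)\}1_D$ and
$$b=\big(a-\psi_0-\kappa_\beta a_D,\ (1-\kappa_\beta)a_D\big)\in\mathcal H_D .$$
We have $h_0=\kappa f_0$ on $D$ and $\beta\kappa(1-\kappa_\beta)=\kappa_\beta$. So for $b'\in\mathcal H_D$,
$$\langle b,b'\rangle=\dot\psi(b')+\kappa_\beta\int a_D(b_2'-b_1')f_0=\dot\psi(b').$$
Hence $b=b^D$, and $V_D=\dot\psi(b)$ gives the variance formula.

In the boundary case, $b^{A'}=b^A+\vartheta e/\|e\|$. Thus $\vartheta^2=V_{A'}-V_A$, and $\vartheta$ has the sign of $J(b^{A'})=E_{F_0}(a\mid A')-a(\infty)$. Decomposing the variance on $A=A'\cup\{\infty\}$ completes the proof. ∎
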